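# A Sharp Classification Threshold for Redundancy Models in Normal Discriminant Analysis with Many Random Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper deals with redundancy models in discriminant analysis when the number $g$ of groups is proportional to the sample size $N$. Each group has a fixed number $r\ge2$ of normal observations, and the group means are drawn from a normal distribution. The within-groups and between-groups covariance matrices are unknown, and arbitrary apart from an upper bound on their relative roots. Suppose that an unknown set of $k$ of the $p$ variables is sufficient, and that its squared canonical correlations sum to at least $\theta$. We prove that the minimax probability of misclassification falls from one to zero at

$$\Big(1-\frac kN\Big)\frac{\theta^2}{k}=\frac{2\log g}{r}+\frac{4k\log(ep/k)}{(r-1)N},$$

provided that either (i) $\log g\ll k\ll N$ and $\log p\ll N$, or (ii) $k/N\to d\in(0,1)$ and $p=N^{1+o(1)}$. In case (ii) the threshold is attained by a new selection criterion. In case (i) it is attained by averaging a bounded number of models, and no selection of $k$ variables attains it when the two terms on the right are comparable. Both procedures use exhaustive search. In contrast, the high-dimensional AIC can discard every variable when $\theta$ exceeds the threshold by a factor of order $(N/\log N)^{1/2}$.

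*AMS subject classification:* primary 62H30; secondary 62C20

*Key Words and Phrases:* AIC, Discriminant analysis, High dimensional case, Many groups, Minimax error, Model averaging, Selection of variables.

## 1. Introduction

This paper deals with the purpose for which variables are selected in discriminant analysis, the correct allocation of a new observation. Following Rao (1948), a set of variables is called sufficient when the others carry no additional information. We ask how much information an unknown sufficient set must carry for correct allocation to be possible, and which procedure works down to that limit.

Sakurai, Nakada and Fujikoshi (2013) proposed a criterion HAIC for such redundancy models. It estimates the AIC type of risk with vanishing bias when the dimensions are proportional to the sample size. Later work includes an error-rate criterion (Hyodo and Kubokawa (2014)), consistent selection (Gaynanova and Kolar (2015), Oda et al. (2020)), and minimax rates for two groups with a well-conditioned covariance matrix (Cai and Zhang (2019)). These works keep the number of groups fixed.

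In the recognition of faces or speakers, however, there are many groups with a few observations each. The group means are then usually treated as random (Ioffe (2006)). For known distributions, the number of groups that can be told apart is governed by a mutual information (Willems et al. (2003)). For unknown means, Abramovich and Pensky (2019) gave upper and lower bounds on the required distances, and found that many groups can make selection easier. Moryoussef and Kipnis (2026) obtained a sharp boundary in a multiclass model with rare and weak features. The last two papers screen the variables one at a time, which does not identify a sufficient set when the correlations are arbitrary.

In this paper we find the threshold, with its constants, for arbitrary unknown correlations (Theorem 3.1). We assume normal random means, a fixed common group size and bounded relative roots. The result holds in two frameworks: the size $k$ of the sufficient set is proportional to $N$ with $p=N^{1+o(1)}$, or $\log g\ll k\ll N$ with $\log p\ll N$. Neither a bound on the condition number nor the usual condition $k\log p=o(N)$ is needed.

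The lower bound, which covers all rules, is proved in Section 3. Section 4 gives a selection criterion and an averaging procedure that attain it, without assuming that any candidate model is true. Section 5 shows that HAIC can miss the threshold by a polynomial factor, and that selecting $k$ variables is not always enough.

## 2. Preliminaries

Let $\boldsymbol\mu^{(1)},\ldots,\boldsymbol\mu^{(g)}$ be independent $N_p(\boldsymbol\mu,\Xi)$ vectors. Given these, we observe $r$ independent $N_p(\boldsymbol\mu^{(i)},\Sigma)$ vectors from the $i$th group, with mean $\bar{\boldsymbol x}^{(i)}$. Here $r\ge2$ is fixed, $N=gr$, and $\boldsymbol\mu$, $\Sigma>0$, $\Xi\ge0$ are unknown. A new observation $\boldsymbol x$ comes from one of the $g$ groups, chosen uniformly. The error of a rule is the overall probability that it allocates $\boldsymbol x$ wrongly.

Put $\Gamma=\Sigma+\Xi$, and let $\omega_1$ be the largest root of $\Sigma^{-1}\Xi$. For $S\subset\{1,\ldots,p\}$, a subscript $S$ denotes the corresponding subvector or submatrix. The redundancy model $M_S$ states that the conditional distribution of the other variables given $\boldsymbol x_S$ is the same in all groups. We measure the information in $S$ by

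$$\theta_S=\operatorname{tr}\Gamma_S^{-1}\Xi_S,$$

the sum of the squared canonical correlations between $\boldsymbol x_S$ and its group mean.

Fix $\bar\omega>0$. Let $\mathcal P(k,\theta)$ be the set of populations with $\omega_1\le\bar\omega$ in which $M_S$ holds and $\theta_S\ge\theta$ for some $S$ of size $k$. Let $\mathcal E(k,\theta)$ be the infimum, over all possibly randomized rules, of the largest error on $\mathcal P(k,\theta)$. We use two many-groups frameworks, with $k\le p$:

$$\begin{aligned}
\mathrm{MG1}:&\quad g\to\infty,\quad k/\log g\to\infty,\quad k/N\to0,\quad(\log p)/N\to0.\\
\mathrm{MG2}:&\quad g\to\infty,\quad k/N\to d\in(0,1),\quad \log p/\log N\to1.
\end{aligned}$$

Put $h=k\log(ep/k)$, so that $\binom pk\le e^h$, and

$$a=\frac{2\log g}{r},\qquad b=\frac{4h}{(r-1)N},\qquad \tau=\sqrt{a+b},\qquad \theta_*=\tau\sqrt{\frac{k}{1-k/N}}.\tag{2.1}$$

In both frameworks $\tau\to\infty$ and $\tau^2=o(k)$. Under MG2, $b=o(a)$.

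We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\langle A,B\rangle=\operatorname{tr}A'B$. The projection onto the column space of $Y$ is $H(Y)$. "W.h.p." means with probability tending to one. Limits are taken along arbitrary sequences of populations, so that the conclusions are uniform.

We use four standard facts. For the first two see Boucheron et al. (2013), and for the third see Bai and Silverstein (2010).

**(F1)** If $\boldsymbol\xi$ is standard normal and $D$ is symmetric, then
$$P\big(|\boldsymbol\xi'D\boldsymbol\xi-\operatorname{tr}D|>2\|D\|_F\sqrt t+2\|D\|t\big)\le2e^{-t}.$$

**(F2)** If a normal vector with covariance matrix at most $vI$ lies in a closed set with probability at least $1/2$, then its distance from that set exceeds $\sqrt{2vt}$ with probability at most $e^{-t}$.

**(F3)** Let $Y_0$ be $n\times k$ with independent $N(0,1/n)$ entries, and let $\limsup k/n<1$. Its extreme singular values are $1\pm\sqrt{k/n}+o_P(1)$, and
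$$\operatorname{tr}(Y_0'Y_0)^{-2}=(1+o_P(1))\,k(1-k/n)^{-3}.$$

**(F4)** Let $Y$ and $Y_0$ be $n\times k$ of rank $k$, and let $s$ be the least singular value of $Y_0$. Then
$$\|H(Y)-H(Y_0)\|\le\|Y-Y_0\|/s,\qquad\|H(Y)-H(Y_0)\|_F\le\sqrt2\,\|Y-Y_0\|_F/s.$$
This follows from $(I-H(Y))Y_0=(I-H(Y))(Y_0-Y)$.

## 3. Asymptotic Evaluation of the Minimax Error

**Theorem 3.1.** *Assume* MG1 *or* MG2. *Then, for every fixed $\delta\in(0,1)$,*

$$\mathcal E\big(k,(1-\delta)\theta_*\big)\to1,\qquad\mathcal E\big(k,(1+\delta)\theta_*\big)\to0.$$

The second assertion follows from Theorems 4.1 and 4.2. Here we prove the first. By passing to subsequences, we may assume either that $b/a\to0$, or that MG1 holds and $\liminf b/a>0$. We take $\boldsymbol\mu=\boldsymbol0$ and $\theta=(1-\delta)\theta_*$, and construct priors on $\mathcal P(k,\theta)$. Variables not mentioned in a construction are independent standard normal noise.

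### 3.1 Some Basic Results

Let $P_i$ be the marginal law of all the data when $\boldsymbol x$ comes from group $i$, and let $P_0$ be any probability law dominating the $P_i$.

**Lemma 3.1.** *For every rule $\hat\imath$, every set $\mathcal I$ of groups and every $\eta>0$,*

$$\frac1g\sum_{i\in\mathcal I}P_i(\hat\imath=i)\le\max_{i\in\mathcal I}P_i\Big(\frac{dP_i}{dP_0}>g^{1-\eta}\Big)+g^{-\eta}.$$

*Proof.* We have $P_i(\hat\imath=i,\ dP_i/dP_0\le g^{1-\eta})\le g^{1-\eta}P_0(\hat\imath=i)$. Sum over $i$. □

Regard each variable as a column in $\mathbb R^{N+1}$ whose last entry belongs to $\boldsymbol x$. Define $K^{(i)}$ by putting $\boldsymbol x$ in group $i$: its entry is one for two distinct observations in the same group, and zero otherwise. Define $K^{(0)}$ by putting $\boldsymbol x$ in a new group. A variable with total variance one and between-groups variance $\rho$ has a column distributed as $N(\boldsymbol0,I+\rho K^{(i)})$. Further,

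$$K^{(1)}-K^{(0)}=\boldsymbol e\boldsymbol v'+\boldsymbol v\boldsymbol e',\tag{3.1}$$

where $\boldsymbol e$ is the last coordinate vector and $\boldsymbol v$ indicates the $r$ training observations of group 1.

Put $D=R_0^{-1/2}(R_1-R_0)R_0^{-1/2}$. The log likelihood ratio of $N(\boldsymbol0,R_1)$ to $N(\boldsymbol0,R_0)$ is distributed, under the former, as

$$\tfrac12\{\boldsymbol\xi'D\boldsymbol\xi-\log|I+D|\}.\tag{3.2}$$

Its variance is $\frac12\|D\|_F^2$, and its mean is $\frac14\|D\|_F^2(1+O(\|D\|))$ as $\|D\|\to0$.

### 3.2 The Case $b/a\to0$

We use a diffuse prior on triangular transformations, as in the Hunt–Stein theorem. The weights are of the kind used by Giri and Kiefer (1964) for Hotelling's test.

Let $\rho_j$, $j\le k$, be proportional to $(1-j/N)^{-2}$, with sum $\theta$. Since $\sum_{j\le k}(1-j/N)^{-2}\sim k/(1-k/N)$,

$$\max_j\rho_j\to0,\qquad\sum_j\rho_j^2(1-j/N)^2\sim(1-\delta)^2a.\tag{3.3}$$

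Generate the columns by

$$\boldsymbol X_j=\boldsymbol z_j+X_{<j}\boldsymbol\beta_j,\qquad\boldsymbol z_j\sim N(\boldsymbol0,I+\rho_jK^{(i)}),\qquad\boldsymbol\beta_j\sim N(\boldsymbol0,\sigma_j^2I),$$

where $X_{<j}=(\boldsymbol X_1,\ldots,\boldsymbol X_{j-1})$ and all the $\boldsymbol z_j,\boldsymbol\beta_j$ are independent. A nonsingular transformation of the variables in $S=\{1,\ldots,k\}$ preserves $\theta_S$ and $\omega_1$. So every value of the $\boldsymbol\beta_j$ gives a member of $\mathcal P(k,\theta)$. This defines $P_0,P_1,\ldots,P_g$.

Let $Q_j=I-H(X_{<j})$. It depends only on $\boldsymbol z_1,\ldots,\boldsymbol z_{j-1}$, and $Q_j\boldsymbol X_j=Q_j\boldsymbol z_j$. Given $X_{<j}$ and $Q_j\boldsymbol X_j$, the vector $(I-Q_j)\boldsymbol X_j$ is normal. Its mean is free of $\sigma_j$, and its covariance matrix is $\sigma_j^2X_{<j}X_{<j}'$ plus a matrix free of $\sigma_j$. Hence its contribution to $\log dP_1/dP_0$ tends to zero in probability as $\sigma_j\to\infty$. For each $N$ we choose $\sigma_2,\sigma_3,\ldots$ successively so large that

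$$\log\frac{dP_1}{dP_0}=\sum_{j=1}^k\ell_j+o_P(1)\quad\text{under }P_1,$$

where $\ell_j$ is the conditional log likelihood ratio of $Q_j\boldsymbol z_j$. By (3.1) and (3.2), $\ell_j$ has conditional variance $O(\rho_j^2)$ and conditional mean

$$\tfrac12\rho_j^2\{(\boldsymbol e'Q_j\boldsymbol e)(\boldsymbol v'Q_j\boldsymbol v)+(\boldsymbol e'Q_j\boldsymbol v)^2\}(1+O(\rho_j)).\tag{3.4}$$

Write $\boldsymbol z_j=(I+\rho_jK^{(1)})^{1/2}\boldsymbol z_j^0$, and collect these columns in $Z$ and $Z_0$. Expansion in the three spectral projections of $K^{(1)}$ gives $\|Z-Z_0\|=O(\max\rho_j)\|Z_0\|$. By (F3) and (F4), $\max_j\|Q_j-Q_j^0\|=o_P(1)$, where $Q_j^0$ is formed from $Z_0$.

The projection $Q_j^0$ is uniformly distributed with rank $N+2-j$. Thus the bounded expression in braces in (3.4) differs from $r(1-j/N)^2$ by $o(1)$ in $L^1$, uniformly in $j$. The martingale part of $\sum\ell_j$ has variance $O(a)$. By (3.3),

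$$\log\frac{dP_1}{dP_0}=\{(1-\delta)^2+o_P(1)\}\log g.$$

The same holds for every group by symmetry. Lemma 3.1 shows that the error of every rule tends to one.

### 3.3 The Case $\liminf b/a>0$

Here MG1 holds. Put $m=\lfloor p/k\rfloor$. Then

$$\log m\sim\frac{(r-1)Nb}{4k}\gg\log N.\tag{3.5}$$

We form $k$ independent blocks of $m$ variables. Within a block, start from independent standard normal columns $\boldsymbol z,\boldsymbol\varepsilon_1,\ldots,\boldsymbol\varepsilon_m$, and put

$$\boldsymbol X_l=c\boldsymbol z+\sqrt{1-c^2}\,\boldsymbol\varepsilon_l,\qquad 0<c<1.$$

Let $\Lambda_\rho$ be the density ratio of $N(\boldsymbol0,I+\rho K^{(i)})$ to $N(\boldsymbol0,I)$. Choose $l$ uniformly, and tilt the law of the block by $\Lambda_\rho(\boldsymbol X_l)$.

The other variables of the block are then $c^2\boldsymbol X_l$ plus noise unrelated to the groups. Hence the $k$ chosen variables form a sufficient set with $\theta_S=k\rho$. We also reveal the columns $\boldsymbol z$ to the statistician, and call the resulting law $P_i$.

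Under $P_i$, $\boldsymbol z\sim N(\boldsymbol0,I+c^2\rho K^{(i)})$. Let $\tilde P_i$ be the law under which each $\boldsymbol z$ has this distribution and the $\boldsymbol\varepsilon_l$ are independent standard normal. We compare the two by the soft covering argument of Han and Verdú (1993).

**Lemma 3.2.** *If $k\rho^2=O(\tau^2)$ and $\limsup(1-c^4)k\rho^2/b<1$, then the total variation distance between $P_i$ and $\tilde P_i$ tends to zero.*

*Proof.* In one block the density ratio is $m^{-1}\sum_lw_l$, where $w_l=\Lambda_\rho(\boldsymbol X_l)/\Lambda_{c^2\rho}(\boldsymbol z)$. Under $\tilde P_i$ and given $\boldsymbol z$, the $w_l$ are independent with mean one. Truncating them at $m^{1-\eta}$ gives

$$\tilde{\mathrm E}\Big|\frac1m\sum_lw_l-1\Big|\le m^{-\eta/2}+2P_i(w_1>m^{1-\eta}\mid l=1).$$

We have $\|K^{(i)}\|_F^2\sim(r-1)N$, $\rho\to0$ and $N\rho^2=O(\log m)$. By (3.2) and (3.5), the mean of $\log w_1$ given $l=1$ is

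$$\tfrac14(r-1)N\rho^2(1-c^4)+o(\log m)\le(1-2\eta)\log m$$

for some fixed $\eta>0$. Apply (F1) to $\log\Lambda_\rho(\boldsymbol X_1)$ and to $\log\Lambda_{c^2\rho}(\boldsymbol z)$, with $t=\eta'\log m$ and $\eta'$ small. The last probability is then at most $4m^{-\eta'}$. Summing over the $k\le N$ blocks and using (3.5) gives the result. □

Now take $\rho=\theta/k$ and $c^4=a/\tau^2$. Then $(1-c^4)k\rho^2\sim(1-\delta)^2b$, so we may replace $P_i$ by $\tilde P_i$. The ratio $d\tilde P_i/d\tilde P_0$ involves only the $k$ independent columns $\boldsymbol z$. By (3.1) and (3.2), its logarithm has variance $O(\log g)$ and mean

$$\tfrac r2kc^4\rho^2(1+o(1))\sim(1-\delta)^2\log g.$$

Lemma 3.1 completes the proof of the first assertion of Theorem 3.1.

## 4. Many-Groups Criteria

### 4.1 A Bilinear Rule

Take any set of groups, and apply orthonormal contrasts across the groups to their $r\times p$ data arrays. We obtain one group fewer, from the same model with $\boldsymbol\mu=\boldsymbol0$, independent of the mean of the original observations. We call the resulting $n\times p$ matrix $X$ a *subsample*. Subsamples formed from disjoint sets of groups are independent.

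Let $K$ be the $n\times n$ matrix indicating distinct rows in the same group. Then $\operatorname{tr}K=0$, $\|K\|=r-1$ and $\|K\|_F^2=(r-1)n$. The matrices

$$\hat\Gamma=\frac{X'X}{n},\qquad\hat\Xi=\frac{X'KX}{(r-1)n}$$

are unbiased for $\Gamma$ and $\Xi$. We write $[\hat\Gamma_S^{-1}]$ for $\hat\Gamma_S^{-1}$ completed by zeros to a $p\times p$ matrix.

Let $1/\epsilon$ be a fixed large integer, and divide the groups into $1/\epsilon$ folds of nearly equal size. For each fold we shall compute a nonzero matrix $A\ge0$ from subsamples outside it. Let $\tilde{\boldsymbol x}$ be $\boldsymbol x$ minus the mean of the observations outside the fold. For the groups in the fold put

$$s_i=\tilde{\boldsymbol x}'A\bar{\boldsymbol x}^{(i)},\qquad z_i=(s_i-\bar s)/\hat\sigma,\tag{4.1}$$

where $\bar s$ and $\hat\sigma^2$ are the mean and variance of the $s_i$ in the fold. We allocate $\boldsymbol x$ to the group with the largest $z_i$ over all folds.

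In the analysis we use the coordinates $\Gamma^{-1/2}(\boldsymbol x-\boldsymbol\mu)$, so that $A$ stands for $\Gamma^{1/2}A\Gamma^{1/2}$. In these coordinates we write $C$ and $\hat C$ for $\Xi$ and $\hat\Xi$, so that $0\le C\le I$. The matrix $[\Gamma_S^{-1}]$ becomes an orthogonal projection $P_S$, and $\theta_S=\langle P_S,C\rangle$. Further,

$$(1+\omega_1)^{-1}I\le\operatorname{Var}(\operatorname{vec}X)=I+C\otimes K\le rI.\tag{4.2}$$

Put $\lambda(A)=\langle A,C\rangle/\|A\|_F$.

**Lemma 4.1.** *Suppose that, for each fold, $\|A\|/\|A\|_F=o_P(a^{-1/2})$ and w.h.p. $\lambda(A)\ge(1+\eta)\sqrt a$, where $\eta>0$ is fixed. Then the error of rule* (4.1) *tends to zero.*

*Proof.* Let group 1 be the true one. In a fold not containing it, the $s_i$ are independent and identically normal given $A$ and $\tilde{\boldsymbol x}$. Hence in such a fold $\max z_i\le(1+o_P(1))\sqrt{2\log g}$.

In the fold containing group 1, condition on $A$, normalize $\|A\|_F=1$, and put $\lambda=\lambda(A)$. We have

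$$\|\operatorname{Var}\tilde{\boldsymbol x}-I\|=O(1/g),\qquad\operatorname{Cov}(\tilde{\boldsymbol x},\bar{\boldsymbol x}^{(1)})=C,\qquad\operatorname{Var}\bar{\boldsymbol x}^{(i)}=R=\frac{I+(r-1)C}{r}\le I.$$

Thus $s_1=\lambda+O_P(1)$. Given $\tilde{\boldsymbol x}$, the other scores are independent $N(0,\sigma^2)$, where

$$\sigma^2=\tilde{\boldsymbol x}'ARA\tilde{\boldsymbol x}=\operatorname{tr}A^2R+o_P(1)\le r^{-1}+\|A\|\lambda+o_P(1).$$

Therefore $s_1/\sigma\ge(1+\eta-o_P(1))\sqrt{2\log g}$, and w.h.p. $s_1$ is the largest score in its fold. Finally,
$$\bar s=O(s_1/g)+o_P(\sigma),\qquad\hat\sigma^2\le(1+o_P(1))\sigma^2+O(s_1^2/g).$$
Hence also $z_1\ge(1+\eta-o_P(1))\sqrt{2\log g}$. □

**Lemma 4.2.** *For a fixed symmetric $A$, with probability at least $1-2e^{-t}$,*

$$|\langle A,\hat C-C\rangle|\le\{\|A\|_F+(r-1)\|AC\|_F\}\sqrt{\frac{4t}{(r-1)n}}+\frac{2r\|A\|t}{n}.$$

*Proof.* Apply (F1) with $D=V^{1/2}(A\otimes K)V^{1/2}/\{(r-1)n\}$, where $V=I+C\otimes K$. We have $\|D\|\le r\|A\|/n$ and $(r-1)n\|D\|_F\le\|A\otimes K+AC\otimes K^2\|_F$. □

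### 4.2 Selection of One Model

Fix $\kappa\in(0,1)$, and let $\mathcal S$ consist of all subsets with $N^\kappa\le|S|\le(1-\kappa)N$. Outside a given fold, compute $\hat\Gamma$ from a subsample of size $n\sim(1-2\epsilon)N$, and $\hat\Xi$ from a disjoint one of size $\sim\epsilon N$. Define the discrimination criterion

$$\mathrm{DC}(S)=\frac{(1-|S|/n)^{3/2}}{|S|^{1/2}}\operatorname{tr}\hat\Gamma_S^{-1}\hat\Xi_S.\tag{4.3}$$

Let $\hat S$ maximize DC over $\mathcal S$, and use $A=[\hat\Gamma_{\hat S}^{-1}]$ in (4.1).

**Theorem 4.1.** *Let $g\to\infty$, $\limsup\log p/\log N\le1$, $\delta\in(0,1)$ and $\epsilon\le\kappa\delta/10$. The error of this rule tends to zero, uniformly over all populations with $\omega_1\le\bar\omega$ and*

$$\max_{S\in\mathcal S}\Big(1-\frac{|S|}{N}\Big)\frac{\theta_S^2}{|S|}\ge(1+\delta)^2a.\tag{4.4}$$

For the proof write $k=|S|$, $A_S=[\hat\Gamma_S^{-1}]$ and $w_k=k^{1/2}(1-k/n)^{-3/2}$. Call $S$ *weak* if $\theta_S\le k^{3/4}$. Put $\bar h=N\log\{e\max(p,N)/N\}$. Then $|\mathcal S|\le e^{\bar h}$ and $N\le\bar h=o(N\log N)$. The following lemma is proved in the Appendix.

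**Lemma 4.3.** *Under the assumptions of Theorem 4.1, the following hold w.h.p., uniformly over $S\in\mathcal S$.*

(a) *The $k$ nonzero roots of $A_S$ lie between $N^{-o(1)}$ and $N^{o(1)}$.*

(b) *If $S$ is weak, then $\|A_S\|_F=(1+o(1))w_k$.*

*Moreover, for any one nonrandom weak $S\in\mathcal S$,*

(c) $\langle A_S,C\rangle=(1+o_P(1))\,\theta_S/(1-k/n)$.

*Proof of Theorem 4.1.* By (a), $\|A_S\|/\|A_S\|_F\le N^{-\kappa/2+o(1)}$ for all $S$. Condition on $\hat\Gamma$ and apply Lemma 4.2 with $t=2\bar h$. W.h.p., uniformly over $\mathcal S$,

$$\mathrm{DC}(S)=\frac{\|A_S\|_F}{w_k}\{\lambda(A_S)+o(\sqrt a)\}.\tag{4.5}$$

If $S$ is not weak, (a) shows that both $\lambda(A_S)$ and $\mathrm{DC}(S)$ are at least $N^{\kappa/4-o(1)}$.

Let $S^*$ attain the maximum in (4.4). If it is weak, then (b), (c) and (4.5) give

$$\mathrm{DC}(S^*)=(1+o_P(1))(1-k/n)^{1/2}k^{-1/2}\theta_{S^*}+o_P(\sqrt a).$$

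For large $N$ we have $(1-k/n)/(1-k/N)\ge1-0.3\delta$. So whether or not $S^*$ is weak, w.h.p. $\mathrm{DC}(\hat S)\ge\mathrm{DC}(S^*)\ge(1+\delta/2)\sqrt a$.

If $\hat S$ is weak, (b) and (4.5) give $\lambda(A_{\hat S})\ge(1+\delta/3)\sqrt a$. If it is not weak, this inequality has already been shown. Lemma 4.1 now applies. □

### 4.3 Averaging of Models

Now assume MG1, and consider sets of the given size $k$. Put $E_S=P_S/\sqrt k$ and $\lambda_S=\langle E_S,C\rangle=\theta_S/\sqrt k$. For a subsample, let $H_S=H(X_S)$ and

$$\hat\lambda_S=\frac{\operatorname{tr}\hat\Gamma_S^{-1}\hat\Xi_S}{\sqrt k}=\frac{\operatorname{tr}KH_S}{(r-1)\sqrt k}.$$

Here both estimators come from the same subsample, so $\hat\lambda_S$ is a centered and scaled Pillai trace. When $h\gg N$, the matrices $\hat\Gamma_S$ need not be uniformly consistent in operator norm. Nevertheless the following lemma, proved in the Appendix, holds.

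**Lemma 4.4.** *Assume* MG1 *and $\liminf n/N>0$. W.h.p., uniformly over all $S,S'$ of size $k$,*

$$\hat\lambda_S=\langle E_S,\hat C\rangle+o(\tau+\lambda_S),\qquad k^{-1}\langle H_S,H_{S'}\rangle=\langle E_S,E_{S'}\rangle+o(1).$$

Our procedure combines the counting argument of the halving algorithm (Littlestone (1988)) with Maurey's sampling argument (Pisier (1981)). Preselection followed by convex combination was used for aggregation by Lecué and Mendelson (2009). Given $\delta\in(0,1)$, take $\epsilon\le\delta/10$ and

$$\alpha=(1+\epsilon)\sqrt a,\qquad J=16/\epsilon^2,\qquad L=100r^2/\epsilon^3,\qquad\nu=\lceil Ne^{h/L}\rceil.$$

Outside a given fold, form $L$ subsamples of size $\sim(1-3\epsilon)N/L$ and two of size $\sim\epsilon N$, all disjoint.

1. Let $\mathcal V_0$ consist of all sets of size $k$. For $l=1,\ldots,L$, let $\mathcal V_l$ consist of those $S\in\mathcal V_{l-1}$ with $\hat\lambda_S\ge(1+6\epsilon)\tau$ in the $l$th subsample. Let $\mathcal L_l$ be a list of $\nu$ independent uniform draws from $\mathcal V_{l-1}$, empty if $\mathcal V_{l-1}$ is empty.

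2. Using the next subsample, choose $S_1,\ldots,S_J\in\bigcup_l\mathcal L_l$, with repetitions allowed, to maximize
$$\hat G=\frac1J\sum_j\hat\lambda_{S_j}-\frac{\alpha}{J\sqrt k}\Big\|\sum_jH_{S_j}\Big\|_F.$$

3. Using the last subsample, put $A=(J\sqrt k)^{-1}\sum_j[\hat\Gamma_{S_j}^{-1}]$ in (4.1).

**Theorem 4.2.** *Assume* MG1. *The error of this rule tends to zero, uniformly over all populations in which $\theta_S\ge(1+\delta)\tau\sqrt k$ for some $S$ of size $k$. No bound on $\omega_1$ is needed.*

*Proof.* By Lemmas 4.2 and 4.4, such an $S$ belongs to $\mathcal V_L$ w.h.p. Since $|\mathcal V_0|\le e^h$, there is then an $l$ with $|\mathcal V_l|\ge e^{-h/L}|\mathcal V_{l-1}|$. Given the data, $\mathcal L_l$ misses $\mathcal V_l$ with probability at most $e^{-N}$. Hence

$$\text{w.h.p., }\ \mathcal L_l\cap\mathcal V_l\ne\emptyset\ \text{ for some }l.\tag{4.6}$$

Put $G(V)=\langle V,C\rangle-\alpha\|V\|_F$. We first show that w.h.p. some list has a convex combination $V$ of its matrices $E_S$ with $G(V)>\epsilon\tau$.

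Fix $l$ and condition on a nonempty $\mathcal L_l$, which is independent of the $l$th subsample. Suppose that $G\le\epsilon\tau$ on the convex hull of $\{E_S:S\in\mathcal L_l\}$. Let $V_*$ maximize $\langle V,C\rangle-\alpha(\|V\|_F^2+\epsilon^2)^{1/2}$ on this hull, and put

$$U=\frac{V_*}{(\|V_*\|_F^2+\epsilon^2)^{1/2}},\qquad c_S=\langle U,E_S\rangle\in[0,1].$$

The first-order condition is $\langle C-\alpha U,E_S-V_*\rangle\le0$. Since $\langle U,V_*\rangle\ge\|V_*\|_F-\epsilon$, it gives

$$\lambda_S\le\alpha c_S+G(V_*)+\alpha\epsilon\le\alpha c_S+3\epsilon\tau,\qquad S\in\mathcal L_l.\tag{4.7}$$

In particular, $\|E_SC\|_F^2\le\lambda_S/\sqrt k=o(1)$ uniformly on the list. The matrices $D_S=E_S-c_SU$ therefore satisfy

$$\|D_S\|_F^2\le1-c_S^2,\qquad\|D_SC\|_F=o(1),\qquad\|D_S\|\le(1+\epsilon^{-1})/\sqrt k.$$

Apply Lemma 4.2 to every $D_S$, with $t=\log(N\nu)=h/L+O(\log N)$. For the single matrix $U$ the same lemma gives $\langle U,\hat C-C\rangle=o_P(1)$. Combining these bounds with (4.7) and Lemma 4.4, we find that w.h.p., for all $S\in\mathcal L_l$,

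$$\hat\lambda_S\le\alpha c_S+\sqrt{\frac{b}{1-3\epsilon}}\sqrt{1-c_S^2}+3\epsilon\tau+o(\tau)\le(1+5\epsilon+o(1))\tau.$$

The last step is the Cauchy–Schwarz inequality. Thus $\mathcal L_l\cap\mathcal V_l=\emptyset$ w.h.p. As $L$ is fixed, comparison with (4.6) proves the claim.

Next, draw $J$ sets independently according to the weights of such a $V$, and let $\bar V$ be the average of their matrices $E_S$. Then $\mathrm E\bar V=V$ and $\mathrm E\|\bar V\|_F\le\|V\|_F+J^{-1/2}$. Since $\alpha\le2\tau$, some $J$-tuple has $G(\bar V)\ge\epsilon\tau/2$.

In Step 2, Lemmas 4.2 and 4.4 give, w.h.p. and for all listed $S$,

$$|\hat\lambda_S-\lambda_S|\le r\sqrt{b/(\epsilon L)}+o(\tau+\lambda_S).$$

Use also the second part of Lemma 4.4 and the inequality $\langle\bar V,C\rangle\le G(\bar V)+2\tau$. For all $J$-tuples we obtain

$$|\hat G-G(\bar V)|\le\epsilon\tau/10+o(\tau+|G(\bar V)|).$$

Hence the chosen tuple has $G(\bar V)>0$, that is, $\lambda(\bar V)>\alpha$.

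Step 3 involves only $J$ sets, chosen independently of the last subsample. By (A.2) below, $(1-o_P(1))\bar V\le A\le(1+o_P(1))\bar V$. Thus $\lambda(A)\ge(1+\epsilon/2)\sqrt a$ w.h.p. Also $\|\bar V\|\le k^{-1/2}$ and $\|\bar V\|_F\ge J^{-1/2}$. Since $k/a\to\infty$, Lemma 4.1 applies. □

Theorem 4.1 with $\kappa<1-d$, and Theorem 4.2, complete the proof of Theorem 3.1.

## 5. Comparison with HAIC and with Other Selection Methods

Let $W$ and $T$ be the within-groups and total matrices of sums of squares and products. Put $q=g-1$ and $k=|S|$, and let

$$u_S=\log\frac{|T_S|}{|W_S|},\qquad\pi_k=\frac{N+q+1}{N-k-q-2}-\frac{N+1}{N-k-2}.$$

Up to terms free of $S$, the AIC type of risk and the criterion of Sakurai et al. (2013) are

$$\begin{aligned}
R_S&=-N\,\mathrm Eu_S+\frac{Nk(N+q+1)}{N-k-q-2}-N^2\,\mathrm E\operatorname{tr}T_S^{-1}\{(1+N^{-1})\Sigma_S+\tilde\Xi_S\},\\
\mathrm{HAIC}_S&=-Nu_S+Nk\pi_k+\frac{N(q^2+3q)-(N-q-2)\hat K_S}{N-k-2}.
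\end{aligned}$$

Here $\tilde\Xi$ is the covariance matrix, with divisor $g$, of the realized group means. We take expectations over these means also. Further,

$$\hat K_S=2(q+2)\hat\eta_1-\hat\eta_2-\hat\eta_1^2,\qquad\hat\eta_i=(1-k/N)^{-i}\{\operatorname{tr}(T_S^{-1}W_S)^i-k+q\}.$$

HAIC was derived for fixed $q$. The next result shows that further bias correction would not adapt it to many groups, since the risk itself prefers the same model.

**Theorem 5.1.** *Let $g\to\infty$, $\limsup p/N<1-1/r$ and $\omega_1\le1/(5r^2)$. Among all subsets, the empty set is the unique minimizer of $R_S$ for large $N$, and w.h.p. it is the unique minimizer of $\mathrm{HAIC}_S$.*

*Proof.* Put $\gamma_k=q/(N-k-q-2)$. Then $\pi_k\ge2\gamma_k$ and $\gamma_k\ge q/N\to1/r$. Take coordinates in which $\Sigma_S=I$ and $\Xi_S$ is diagonal.

As in Anderson and Das Gupta (1964), orthogonal invariance of $W_S$ shows that the roots of $(T_S-W_S)W_S^{-1}$ are distributed as those of $B_0^{1/2}(I+r\Xi_S)B_0^{1/2}W_S^{-1}$. Here $B_0\sim W_k(q,I)$ is independent of $W_S$. Hence $u_S$ is stochastically at most $kr\omega_1-\sum_{j\le k}\log\beta_j$, with independent $\beta_j\sim\mathrm{Beta}((N-q-j)/2,q/2)$. In particular, $\mathrm Eu_S\le k(r\omega_1+\gamma_k)$.

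Each $1/(T_S^{-1})_{jj}$ is stochastically at least $\chi^2_{N-k}$, so $\mathrm E\operatorname{tr}T_S^{-1}\le k/(N-k-2)$. Also
$$\mathrm E\operatorname{tr}T_S^{-1}\tilde\Xi_S\le\mathrm E\operatorname{tr}W_S^{-1}\tilde\Xi_S\le k\omega_1\gamma_k/q.$$
Thus, for $k\ge1$ and large $N$,

$$R_S-R_\emptyset\ge Nk\{\gamma_k(1-N\omega_1/q)-r\omega_1\}>0.$$

Next, $\hat\eta_i$ is the sum of the $i$th powers of $q$ numbers, so $\hat\eta_2\ge2\hat\eta_1-q$. It follows that $\hat K_S\le q^2+3q+1$, while $\hat K_\emptyset=q^2+3q$. Hence

$$\mathrm{HAIC}_S-\mathrm{HAIC}_\emptyset\ge N(2k\gamma_k-u_S)-O(1).$$

For $s=\lfloor\eta N\rfloor$ with a small fixed $\eta>0$,

$$\mathrm E\beta_j^{-s}\le\exp\frac{sq}{N-q-k-2s}\le e^{3s\gamma_k/2}.$$

So $P\{u_S>k(r\omega_1+7\gamma_k/4)\}\le e^{-sk\gamma_k/4}$. Sum this over the at most $p^k$ sets of each size $k\ge1$. The result follows because $\gamma_k/4-r\omega_1\ge1/(20r)-o(1)$. □

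For example, let $p/N\to c\in(0,1-1/r)$ and $\Xi=\Sigma/(5r^2)$. The full set has $\theta_S$ of order $N$, while DC needs only order $\sqrt{N\log N}$. Yet HAIC retains no variable.

When $a$ and $b$ are comparable, no other way of selecting $k$ variables reaches the threshold either.

**Theorem 5.2.** *Assume* MG1 *and $b/a\to\beta\in(0,\infty)$. Consider the rules that choose at most $k$ variables from the training sample and use only these coordinates of $\boldsymbol x$. There are $\delta,\eta>0$ such that each of them has largest error at least $\eta-o(1)$ on $\mathcal P(k,(1+\delta)\theta_*)$.*

*Proof.* Use the prior of Section 3.3 with $\rho=(1+\delta)\theta_*/k$. Take $c^4$ slightly above $1/(1+\beta)$, and then $\delta$ and $\eta$ so small that

$$(1+\delta)^2(1-c^4)(1+\beta)<\beta,\qquad(1+\delta)^2c^6(1+\beta)<1-2\eta.$$

By the first inequality and Lemma 3.2, we may work under $\tilde P_i$.

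Condition on the training data, including the training entries of the columns $\boldsymbol z$. The last entry of $\boldsymbol z$ in block $j$ is $N(m_{ij},v)$, where $v\le1$ and $v\to1$. Unconditionally, the $m_{ij}$ are independent centered normal with variance at most $rc^4\rho^2$. Hence
$$\max_jg^{-1}\sum_im_{ij}^2\le(1+o_P(1))rc^4\rho^2.$$

Suppose that $n_j$ variables are chosen from block $j$. The chosen coordinates of $\boldsymbol x$ are conditionally normal, with covariance matrix free of $i$. Their mean has squared Mahalanobis length

$$\Delta_i^2=\sum_j\frac{c^2n_jm_{ij}^2}{c^2vn_j+1-c^2}\le\frac{c^2}{v}\sum_jn_jm_{ij}^2.$$

Since $\sum n_j\le k$, w.h.p. $g^{-1}\sum_i\Delta_i^2\le2(1-2\eta)\log g$. Then at least $\eta g$ groups have $\Delta_i^2\le2(1-\eta)\log g$. Their log likelihood ratios against mean zero are $N(\Delta_i^2/2,\Delta_i^2)$. Apply Lemma 3.1 conditionally to these groups, with $\eta/2$ in place of $\eta$. □

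## 6. Concluding Remarks

We have determined the threshold for correct allocation under an unknown redundancy model, in the normal random-means model under MG1 or MG2. The three parts of (2.1) have separate origins. The term $a$ is the cost of distinguishing $g$ groups, the term $b$ is the cost of not knowing the sufficient set, and the factor $1-k/N$ is the cost of not knowing the covariance matrix.

We have not determined the threshold when $k$ is proportional to $N$ and $p$ exceeds $N$ by a power of $N$. The averaging procedure requires $k$, whereas DC chooses the size from the data. Both depend on the margin $\delta$ and search exhaustively, so it remains open how much can be attained in polynomial time. Unequal group sizes and non-normal group means are not covered.

## A. Proofs of Lemmas 4.3 and 4.4

For a fixed $S$ of size $k$, choose coordinates in which $\Gamma_S=I$ and $\Xi_S=\operatorname{diag}(\rho_1,\ldots,\rho_k)$. Then $\theta_S=\sum\rho_j$, and $Y=X_S/\sqrt n$ has independent columns $\boldsymbol y_j\sim N(\boldsymbol0,R_j/n)$, where $R_j=I+\rho_jK$. All estimates below are uniform in $S$.

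**Proof of Lemma 4.3.**

(a) By (4.2), $\mathrm E\|Y\|=O(1)$. So (F2) gives $\|Y\|=O(\sqrt{\bar h/N})=N^{o(1)}$, except with probability $e^{-2\bar h}$.

For a unit vector $\boldsymbol v$, the quantity $1/\{\boldsymbol v'(Y'Y)^{-1}\boldsymbol v\}$ is the squared distance of $Y\boldsymbol v$ from the image of $\boldsymbol v^\perp$ under $Y$. Given the restriction of $Y$ to $\boldsymbol v^\perp$, the vector $Y\boldsymbol v$ is normal. By (4.2), its covariance matrix is at least $I/\{n(1+\bar\omega)\}$. Bounding the density of its residual by the maximum, we obtain

$$P\{\boldsymbol v'(Y'Y)^{-1}\boldsymbol v\ge1/u\}\le(c_1u)^{(n-k+1)/2}$$

with a constant $c_1$. Here $n-k\ge\kappa N/2$. Take a $1/4$-net of at most $9^k$ unit vectors, and $u=e^{-c_2\bar h/N}$ with $c_2$ large. Then $\|(Y'Y)^{-1}\|\le2/u=N^{o(1)}$, except with probability $e^{-2\bar h}$. A union bound proves (a).

(b) Write $\boldsymbol y_j=R_j^{1/2}\boldsymbol y_j^0$, with $Y_0$ as in (F3). Then $\mathrm E\|Y-Y_0\|_F^2\le r\theta_S\le rk^{3/4}$. Hence, with probability at least $1/2$, $Y$ is within Frobenius distance $O(k^{3/8})$ of a matrix $\tilde Y$ whose least singular value is bounded away from zero and which satisfies
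$$\operatorname{tr}(\tilde Y'\tilde Y)^{-2}=(1+o(1))w_k^2.$$

By (F2), and since $\sqrt{\bar h/N}=o(k^{3/8})$, the same holds except with probability $e^{-2\bar h}$. It therefore holds w.h.p. for all weak $S$. The vectors of ordered singular values of $Y$ and $\tilde Y$ are at distance at most $\|Y-\tilde Y\|_F$. With (a), this gives

$$|\operatorname{tr}(Y'Y)^{-2}-\operatorname{tr}(\tilde Y'\tilde Y)^{-2}|\le N^{o(1)}k^{1/2+3/8}=o(k).$$

(c) Let $Q_{-j}$ project onto the orthogonal complement of the columns other than $\boldsymbol y_j$. Then $\langle A_S,C\rangle=\sum_j\rho_j/(\boldsymbol y_j'Q_{-j}\boldsymbol y_j)$. By (F1), uniformly in $j$,

$$\boldsymbol y_j'Q_{-j}\boldsymbol y_j=n^{-1}\operatorname{tr}Q_{-j}R_j+o_P(1)=1-\frac kn-\frac{\rho_j}{n}\operatorname{tr}KH(Y)+o_P(1).$$

By (F4), $\operatorname{tr}KH(Y)=\operatorname{tr}KH(Y_0)+O_P(n^{1/2}k^{3/8})$. Since $H(Y_0)$ is uniformly distributed, $\operatorname{tr}KH(Y_0)$ has mean zero and variance $O(1)$. Thus $\operatorname{tr}KH(Y)=o_P(n)$, which proves (c). □

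**Proof of Lemma 4.4.**

Put $f(Y)=\operatorname{tr}KH(Y)-\operatorname{tr}Y'KY$, so that
$$\hat\lambda_S-\langle E_S,\hat C\rangle=\frac{f(Y)}{(r-1)\sqrt k}.$$
We first bound $f$ with probability $1/2$, and then extend the bound by (F2).

Let $Q_j$ project onto the orthogonal complement of the first $j-1$ columns, and put $V_j=\operatorname{tr}K(I-Q_{j+1})$. Then

$$Z_j=V_j-V_{j-1}=\frac{U_j}{D_j},\qquad U_j=\boldsymbol y_j'Q_jKQ_j\boldsymbol y_j,\qquad D_j=\boldsymbol y_j'Q_j\boldsymbol y_j.$$

Given the previous columns, $U_j$ and $D_j$ have variances $O(1/n)$ and means

$$\bar U_j=-V_{j-1}/n+\rho_j\{r-1+O(k/n)\},\qquad\bar D_j=1+O(k/n).$$

We have $|Z_j|\le r-1$ and

$$Z_j-\bar U_j/\bar D_j=\{U_j-\bar U_j-Z_j(D_j-\bar D_j)\}/\bar D_j.$$

Hence $Z_j$ has conditional variance $O(1/n)$, and conditional mean
$$\{\bar U_j-\operatorname{Cov}(Z_j,D_j)\}/\bar D_j=\bar U_j/\bar D_j+O(1/n).$$
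Summing and using Doob's inequality, we obtain

$$\max_j\Big|V_j-(r-1)\sum_{l\le j}\rho_l\Big|\le O_P(\sqrt{k/n})+O(k/n)\Big(1+\theta_S+\max_j|V_j|\Big).$$

As $k/n\to0$, it follows that $V_k=(r-1)\theta_S+o_P(1+\theta_S)$. Also $\operatorname{tr}Y'KY=(r-1)\theta_S+o_P(1)$. Therefore

$$f(Y)=o_P(1+\theta_S).\tag{A.1}$$

For each unit vector $\boldsymbol v$, $Y\boldsymbol v$ is centered normal with covariance matrix of trace one and norm at most $r/n$. Thus (F1) and a $1/4$-net give

$$\|Y'Y-I\|=O_P(\sqrt{k/n}).\tag{A.2}$$

Each entry of $Y'KY-(r-1)\Xi_S$ has mean zero and variance $O(1/n)$. So there is a sequence $\epsilon_N\to0$, free of $S$, such that $Y$ lies with probability at least $1/2$ in the set $\mathcal G$ defined by

$$|f(Y)|\le\epsilon_N(1+\theta_S),\qquad\|Y'Y-I\|\le\epsilon_N,\qquad\|Y'KY\|_F\le\epsilon_N\sqrt k+r\sqrt{\theta_S}.$$

Apply (F2) with $t=2h$ and take a union bound. W.h.p., for every $S$ we can write $Y=\tilde Y+\Delta$, with $\tilde Y\in\mathcal G$ and $\|\Delta\|_F=O(\tau)$.

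We claim that, however large $\|\Delta\|$ may be,

$$|f(\tilde Y+\Delta)-f(\tilde Y)-\langle\nabla f(\tilde Y),\Delta\rangle|=O(\|\Delta\|_F^2).\tag{A.3}$$

This is clear for the term $\operatorname{tr}Y'KY$. For the term $\operatorname{tr}KH(Y)=\operatorname{tr}(Y'Y)^{-1}Y'KY$, split $\Delta=\Delta_1+\Delta_2$, where $\Delta_2$ carries the singular values exceeding $1/4$.

On the segment from $\tilde Y$ to $\tilde Y+\Delta_1$, all singular values lie in $[1/2,2]$. The second derivative along it is a sum of a bounded number of traces. Each has two factors $\Delta_1$ or $\Delta_1'$, and other factors of bounded operator norm. The Taylor remainder is therefore $O(\|\Delta_1\|_F^2)$.

The matrix $\Delta_2$ has rank at most $16\|\Delta\|_F^2$, and its singular values sum to at most $4\|\Delta\|_F^2$. Adding it replaces at most $\operatorname{rank}\Delta_2$ dimensions of the column space, so it changes $\operatorname{tr}KH$ by at most $2r\operatorname{rank}\Delta_2$. The gradient at $\tilde Y$ has bounded operator norm, so $\Delta_2$ changes the linear term by $O(\|\Delta\|_F^2)$. This proves (A.3).

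With $\tilde\Gamma=\tilde Y'\tilde Y$,

$$\nabla f(\tilde Y)=2K\tilde Y(\tilde\Gamma^{-1}-I)-2\tilde Y\tilde\Gamma^{-1}(\tilde Y'K\tilde Y)\tilde\Gamma^{-1},$$

which has Frobenius norm $O(\epsilon_N\sqrt k+\sqrt{\theta_S})$ on $\mathcal G$. Consequently

$$\frac{|f(Y)|}{\sqrt k}=O\Big(\epsilon_N(\tau+\lambda_S)+\Big(\frac{\tau}{\sqrt k}\Big)^{1/2}\sqrt{\tau\lambda_S}+\frac{\tau^2}{\sqrt k}\Big)=o(\tau+\lambda_S).$$

This is the first assertion.

For the second, let $Y$ now denote the restriction of $X/\sqrt n$ to the sum of the ranges of $P_S$ and $P_{S'}$, a space of dimension at most $2k$. The Frobenius distance from $Y$ to the nearest isometry $Y_1$ is at most $\|Y'Y-I\|_F=O_P(k/\sqrt n)$. By (F2) with $t=3h$, this distance is w.h.p. $O(k/\sqrt n+\tau)=o(\sqrt k)$ for all pairs.

By (F4), $\|H_S-Y_1P_SY_1'\|_F=o(\sqrt k)$, and likewise for $S'$. All these projections have Frobenius norm $\sqrt k$. Hence $\langle H_S,H_{S'}\rangle=\langle P_S,P_{S'}\rangle+o(k)$. □
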